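# On Quantizing Neural Networks to Ternary Weights with Few Additional Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weight $W$ in a threshold circuit can be replaced by $W$ copies of the gate that it reads, at the price of a polynomial blow-up in the circuit size. We show that this blow-up can be avoided. The starting point is a question about the Sylvester-type EQ matrices of Kilic, Sima and Bruck. They were designed to be one-to-one on binary vectors, and we ask what they map *onto*. A variant of them stores any $m$ integers of Euclidean norm at most $m$ in nearly $m$ bits, so that each integer can be read with weights in $\{-1,0,1\}$.

We deduce that every threshold circuit with $n$ inputs, $s$ gates and polynomial weights is simulated exactly by a circuit with weights in $\{-1,0,1\}$ and $\tilde O(s+\sqrt{sn})$ gates. A constant-factor blow-up is impossible in general. With these weights, every threshold function is computed by $\tilde O(n)$ gates and PARITY by $\tilde O(\sqrt n)$ gates, and both bounds are tight up to logarithmic factors. COMPARISON is computed in constant depth by $O(n/\log n)$ gates, which is optimal even among circuits with polynomial weights.

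## I. Introduction

A neural gate sends a single bit to its successors. If all weights lie in $\{-1,0,1\}$, a gate that must receive the integer $4$ has to hear from at least four others. It is tempting to conclude that $m$ different integers, meant for $m$ different gates, need $m$ times as many senders. Consider, however, the product

$$
\begin{bmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{bmatrix}
\begin{bmatrix}1\\-1\\1\\-1\end{bmatrix}=\begin{bmatrix}0\\4\\0\\0\end{bmatrix}.
$$

By changing their signs, the same four digits deliver $4$ to any chosen row and $0$ to the others. This raises three questions. Which integer vectors can be delivered by a few shared bits? Can a circuit compute those bits cheaply? If it can, how many gates does it take to remove the weights from an arbitrary circuit?

### A. Weight Quantization for Threshold Circuits

A *threshold circuit* is a sequence of gates $\mathbb 1\{\sum_i w_iu_i\ge\theta\}$, where the $u_i$ are distinct inputs or earlier gates and $w_i,\theta$ are integers. Wires may skip layers, but there are no parallel wires. The *size* is the number of gates. The *weight size* $W$ is the largest $|w_i|$, with biases ignored as in [12]. A circuit or matrix is *ternary* if its weights or entries lie in $\{-1,0,1\}$. Logarithms are in base two, and $\tilde O$ hides polylogarithmic factors.

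Exponential weights can be made polynomial with one more layer and a polynomial increase in size [1], [7], [8], [11]. That literature regards a polynomial weight as a bundle of parallel unit wires. When parallel wires are forbidden, we know of two general ways to reach ternary weights from $n$ inputs, $s$ gates and polynomial $W$. Replicating gates gives size $O((n+s)W)$; see [12, Fig. 2] and the related simulation in [9, Lemma D.16]. Spending a binary adder on every weight gives size $\tilde O(s(n+s))$. For dense circuits with $s=n$ and $W\ge n$, both are at least quadratic.

Kilic, Sima and Bruck [12] set the goal of reaching constant weights with a constant blow-up in size. They achieved it for EQUALITY and asked whether algebraic constructions could lead to a general quantization technique. For $\mathrm{COMP}(X,Y)=\mathbb 1\{X\ge Y\}$ on $n$-bit integers, the optimal size with polynomial weights is $\Theta(n/\log n)$ [16]. The usual ternary circuit has size $\Theta(n)$.

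### B. Surjective Mappings from Binary Vectors to Integer Vectors

A matrix $A$ is an *EQ matrix* if $x\mapsto Ax$ is one-to-one on binary vectors [12]. These are the detecting matrices of coin weighing [3], [13]. The construction in [12] is the recursion

$$
A\ \longmapsto\ \begin{bmatrix}A&A&I\\A&-A&0\end{bmatrix}. \tag{1}
$$

We study the opposite property.

**Definition 1.** A ternary $m\times t$ matrix $G$ is a *register matrix of radius* $\rho$ if every $c\in\mathbb Z^m$ with $\|c\|_2\le\rho$ equals $Gh$ for some $h\in\{0,1\}^t$.

Once a circuit holds $h$, any later gate can add or subtract $c_j$ by using row $j$ of $G$ as its weights. For radius $m$, at least $m$ columns are needed, while writing each coordinate in unary takes $2m^2$. We obtain $\tilde O(m)$ columns, together with an encoder of size $\tilde O(m)$. The key observation is that the decoding algorithm for (1) still works when its input is not the image of a binary vector.

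Our contributions are the following.

- In Section II, we construct register matrices and their encoders.
- In Section III, we show that $\tilde O(m+\sqrt{mn})$ ternary gates multiply a binary vector by any fixed $m\times n$ matrix with polynomially bounded integer entries.
- In Section IV, we quantize arbitrary circuits with polynomial weights, arbitrary threshold functions, and COMP.
- In Section V, we prove the lower bounds in Table I.

**Table I. Size of ternary circuits.** The third column gives the standard constructions, which are the best earlier bounds known to us.

| Task | This work | Earlier | Lower bound |
|---|---|---|---|
| $O(n)$ gates with polynomial weights | $\tilde O(n)$ | $\tilde O(n^2)$ | $\Omega(n\sqrt{\log n})$ |
| Arbitrary threshold function | $\tilde O(n)$ | $\tilde O(n^2)$ | $\Omega(n)$ |
| COMP | $O(n/\log n)$ | $O(n)$ | $\Omega(n/\log n)$ [16] |
| PARITY | $\tilde O(\sqrt n)$ | $O(n)$ | $\sqrt n/2$ |

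The upper bounds are existential, and they increase the depth. The increase is only a constant factor if a factor $n^{\epsilon}$ is allowed in place of the logarithms hidden by $\tilde O$.

## II. Size-efficient Registers from Sylvester-type Matrices

Throughout, $N\ge2$ is a parameter such that all dimensions and matrix entries are at most $N^{O(1)}$. We fix a power of two $b$ with $2\le b\le N$ and write

$$
\kappa=\lceil\log_bN\rceil,\qquad \Lambda=(b\log N)^{O(1)}.
$$

The exponent in $\Lambda$ may change from line to line, but it does not depend on $b$. For $b=2$, the factor $\Lambda$ is polylogarithmic. For $b$ a sufficiently small power of $N$, we have $\Lambda=O(N^\epsilon)$ and $\kappa=O(1/\epsilon)$.

All circuits that we construct are ternary, and numbers are held in signed binary unless stated otherwise. Iterated addition, multiplication, division with remainder and comparison have majority circuits of polynomial size and constant depth [4], [10]. Replication makes these circuits ternary. Hence, on at most $\Lambda$ numbers of at most $\Lambda$ bits, each operation costs size $\Lambda$ and depth $O(1)$. We call this *local arithmetic*.

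Let $H$ be the $b\times b$ Sylvester-type Hadamard matrix, so that $H=H^T$ and $H^2=bI$. For $M=b^k$ with $k=O(\kappa)$, define the $M\times M$ matrices

$$
T_i=I_{b^{i-1}}\otimes H\otimes I_{b^{k-i}},\qquad F_i=T_1\cdots T_i=H^{\otimes i}\otimes I_{b^{k-i}},
$$

with $F_0=I$. Then $F_k$ is a Hadamard matrix. Neither $T_i^{-1}=T_i/b$ nor $F_k^{-1}=F_k/M$ increases the $\ell_\infty$ norm. Each row of $T_i$ has $b$ nonzero entries, so local arithmetic multiplies a vector by $F_k$ in size $M\Lambda$ and depth $O(\kappa)$.

Consider the ternary matrix

$$
A_k=\begin{bmatrix}F_k&F_{k-1}&\cdots&F_0\end{bmatrix}.
$$

Up to the order of its columns, it arises from $[1]$ by the recursion $A\mapsto[\,H\otimes A\;\;I\,]$. For $b=2$, this is (1) with the identity block extended to all rows. The following lemma adapts the decoder of [12] to arbitrary integer vectors.

**Lemma 1.** *For every $z\in\mathbb Z^M$ there is an integer vector $u$ with*

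$$
A_ku=z,\qquad \|u\|_\infty\le\|F_k^{-1}z\|_\infty+k+b.
$$

*If the entries of $z$ have at most $\Lambda$ bits, then $u$ is computed in size $M\Lambda$ and depth $O(\kappa)$.*

*Proof.* Put $z^{(0)}=z$. For $i=1,\dots,k$, define

$$
z^{(i)}=\lfloor T_i^{-1}z^{(i-1)}\rfloor,\qquad u^{(i-1)}=z^{(i-1)}-T_iz^{(i)},
$$

where the floor is taken coordinatewise. Then $F_{i-1}z^{(i-1)}=F_{i-1}u^{(i-1)}+F_iz^{(i)}$. Summing over $i$ gives

$$
z=F_kz^{(k)}+\sum_{i=0}^{k-1}F_iu^{(i)},
$$

so we take $u=(z^{(k)},u^{(k-1)},\dots,u^{(0)})$.

The integer vector $u^{(i-1)}$ is $T_i$ applied to a vector with entries in $[0,1)$. Its entries are therefore at most $b$ in absolute value. Each floor adds an error of at most $1$, and $T_i^{-1}$ does not enlarge earlier errors. By induction, $\|z^{(i)}-F_i^{-1}z\|_\infty\le i$, which gives the bound on $u$. Each of the $k$ steps is local arithmetic. ∎

Thus $A_k$ stores exactly, with small digits, every vector whose Hadamard coefficients are small. To store a vector $c$ of small Euclidean norm, we extend it to a longer vector of this kind. We use the truncation algorithm of Lyubarskii and Vershynin for Kashin's representations [14], together with the following result of Rudelson and Vershynin [17], in the form given by [6, Theorem 12.31].

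**Lemma 2 (Restricted Isometry).** *There is an absolute constant $C\ge1$ with the following property. Let $M\ge16$, and let $\Psi$ consist of $r\ge CK\log^4M$ rows drawn uniformly and independently from an $M\times M$ Hadamard matrix. With probability at least $1/2$, we have $\|\Psi v\|_2^2\le2r\|v\|_2^2$ for all $v$ with at most $K$ nonzero entries.*

**Theorem 1.** *There is a register matrix $G$ of radius $m$ with $m$ rows and at most $m\Lambda$ columns. Moreover, a ternary circuit of size $m\Lambda$ and depth $O(\kappa^2)$ maps each $c\in\mathbb Z^m$ with $\|c\|_2\le m$ to a binary vector $h$ with $Gh=c$.*

*Proof.* Let $k\ge1$ be the least integer for which $M=b^k$ satisfies $M\ge4Cb^2m\log^4M$. Then $16m\le M\le m\Lambda$ and $k=O(\kappa)$. Put $K=\lfloor m^2/M\rfloor$, so that $2m\ge CK\log^4M$.

Draw $2m$ rows of $F_k$ as in Lemma 2. The expected number of coinciding pairs is at most $2m^2/M\le m/8$. By Markov's inequality, at least $m$ distinct rows are drawn with probability at least $7/8$. Hence there is a set $\Omega$ of $m$ distinct rows whose matrix $\Phi$ satisfies $\Phi\Phi^T=MI$ and

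$$
\|\Phi v\|_2^2\le4m\|v\|_2^2\quad\text{whenever }|\operatorname{supp}v|\le K. \tag{2}
$$

If $K=0$, then (2) is trivial.

Put $c_0=c$. Given $c_t$, let $v_t=\Phi^Tc_t/M$, so that $\Phi v_t=c_t$ and $\|v_t\|_2^2=\|c_t\|_2^2/M$. Write $v_t=v_t'+v_t''$, where $v_t''$ keeps the entries of absolute value greater than $1$ and $v_t'$ keeps the rest. Set $c_{t+1}=\Phi v_t''$. If $\|c_t\|_2\le m$, then $v_t''$ has at most $K$ nonzero entries, and (2) gives

$$
\|c_{t+1}\|_2^2\le\frac{4m}{M}\|c_t\|_2^2\le\frac{\|c_t\|_2^2}{b^2}.
$$

By induction, $\|c_k\|_2\le m/b^k\le1$. The vector $w=\sum_{t<k}v_t'$ satisfies $\|w\|_\infty\le k$ and $c=\Phi w+c_k$.

Let $z\in\mathbb Z^M$ equal $c$ on $\Omega$ and $\lfloor F_kw\rfloor$ elsewhere. Then $\|z-F_kw\|_\infty\le1$, so $\|F_k^{-1}z\|_\infty\le k+1$. Lemma 1 gives an integer vector $u$ with $A_ku=z$ and $\|u\|_\infty\le L$, where $L=2k+b+1$. We write each of its entries in unary:

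$$
u_i=\sum_{l=1}^{L}\big(\mathbb 1\{u_i\ge l\}-\mathbb 1\{u_i\le-l\}\big).
$$

Let $h$ list these indicators. Let $G$ consist of the rows $\Omega$ of $A_k$, with each column repeated $L$ times with each sign. Then $G$ is ternary, has $2L(k+1)M\le m\Lambda$ columns, and satisfies $Gh=c$.

All numbers above have absolute value $N^{O(1)}$ and denominators dividing $M^k$, so $\Lambda$ bits represent them exactly. The circuit consists of $O(k)$ multiplications by $F_k$, one use of Lemma 1, and local arithmetic. Its size is $m\Lambda$ and its depth is $O(\kappa^2)$. ∎

By padding with zeros, Theorem 1 also stores any shorter integer vector of norm at most $m$.

## III. Matrix-Vector Products with Ternary Weights

A ternary gate can compare a ternary linear form with a constant. To find the value of the form by binary search, we must subtract the digits found so far, and this is where weights are normally needed. A register performs the subtraction for many forms at once.

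**Lemma 3.** *Let $R$ be a ternary $m\times n$ matrix with $\|Rx\|_2\le B$ for all $x\in\{0,1\}^n$, where $1\le B\le N^{O(1)}$. Then $Rx$ is computed in size $(m+\sqrt{mB})\Lambda$ and depth $O(\kappa^3)$.*

*Proof.* We first locate each coordinate on a coarse grid, using only the biases. Let $g=\lceil\sqrt{B/m}\rceil$ and

$$
\Gamma=\{a2^e:\ a,e\in\mathbb Z,\ |a|\le2g,\ 0\le e\le\log n\}.
$$

For each integer $y\in[-n,n]$, there is $\gamma\in\Gamma$ with $0\le y-\gamma\le|y|/g$. Indeed, $y\in\Gamma$ if $|y|\le2g$. Otherwise, choose $e$ with $g2^e\le|y|<2g2^e$ and take $\gamma=2^e\lfloor y/2^e\rfloor$.

Let $\gamma_j$ be the largest element of $\Gamma$ not exceeding $(Rx)_j$. We use the gates $\mathbb 1\{(Rx)_j\ge\gamma\}$ for all $j$ and $\gamma\in\Gamma$. One more layer gives the indicators $\sigma_{j,\gamma}=\mathbb 1\{\gamma_j=\gamma\}$, and each bit of $\gamma_j$ is an OR of these. The remainders $d_j=(Rx)_j-\gamma_j$ satisfy

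$$
0\le d_j\le n,\qquad \|d\|_2\le B/g\le\sqrt{mB}.
$$

We now find the base-$b$ digits of all the $d_j$, from the most significant down, in $O(\kappa)$ rounds. Before the round for position $e$, the circuit knows $c_j=b^{e+1}\lfloor d_j/b^{e+1}\rfloor$, which is $0$ in the first round. Since $0\le c_j\le d_j$, we have $\|c\|_2\le\sqrt{mB}$. Theorem 1, in dimension $m'=m+\lceil\sqrt{mB}\rceil$, produces gates $h$ with $(Gh)_j=c_j$ for $j\le m$. For all $j$, all $\gamma\in\Gamma$ and $1\le a<b$, we add the gate

$$
\mathbb 1\{(Rx)_j-(Gh)_j\ge\gamma+ab^e\}. \tag{3}
$$

It is ternary because $R$ and $G$ act on disjoint sets of nodes. For $\gamma=\gamma_j$, it fires exactly when the digit of $d_j$ in position $e$ is at least $a$. We AND (3) with $\sigma_{j,\gamma}$ and take the OR over $\gamma$. This gives the digit in unary, and local arithmetic updates $c_j$.

A round has size $(mg+m')\Lambda\le(m+\sqrt{mB})\Lambda$ and depth $O(\kappa^2)$. After the last round, we output $\gamma_j+d_j$. ∎

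A ternary $n\times n$ matrix can have $B$ as large as $n^{3/2}$, whereas a random one has $B=O(n)$. Modulo a prime, every matrix is a sum of two uniformly random matrices. This is the usual random self-reduction [2], and it lets us replace an arbitrary matrix by matrices with small $B$.

**Lemma 4.** *For every $A\in\mathbb Z^{m\times n}$ and every odd prime $p$, there are ternary matrices $R_1,\dots,R_{p-1}$ such that $\sum_lR_l\equiv A\pmod p$ and*

$$
\|R_lx\|_2^2\le4n(n+m+p)\quad\text{for all }l\text{ and all }x\in\{0,1\}^n.
$$

*Proof.* Represent residues by the integers in $(-p/2,p/2)$. Let $U$ be a uniformly random matrix of residues, and let $V\equiv A-U$, which is also uniform. For $1\le l\le(p-1)/2$, form the matrix with entries $\operatorname{sgn}(U_{ij})\mathbb 1\{|U_{ij}|\ge l\}$, and do the same for $V$. These $p-1$ ternary matrices sum to $U+V$. Within each of them, the entries are independent and symmetric about zero.

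Fix one of the matrices, $R$, and a binary vector $x$. The coordinates $Y_j=(Rx)_j$ are independent and satisfy $\mathbb E\exp(\tau Y_j)\le\exp(n\tau^2/2)$ for all real $\tau$. Averaging over a centered Gaussian $\tau$ of variance $1/(2n)$ gives $\mathbb E\exp(Y_j^2/(4n))\le\sqrt2$. By Markov's inequality,

$$
\Pr\big(\|Rx\|_2^2>4n(n+m+p)\big)\le2^{m/2}\exp(-n-m-p).
$$

The sum of these probabilities over the $(p-1)2^n$ choices of $R$ and $x$ is less than $1$. ∎

**Theorem 2.** *Let $A\in\mathbb Z^{m\times n}$ have entries of absolute value at most $W\le N^{O(1)}$. The map $x\mapsto Ax$ on $\{0,1\}^n$ is computed by a ternary circuit of size $(m+\sqrt{mn})\Lambda$ and depth $O(\kappa^3)$.*

*Proof.* Take the first $O(\log N)$ odd primes, enough for their product to exceed $2nW$. Each is at most $\Lambda$. Lemma 4 gives at most $\Lambda$ ternary matrices in total, each satisfying the hypothesis of Lemma 3 with $B=2(n+m+p)\le(m+n)\Lambda$. We apply Lemma 3 to all of them in parallel and obtain $(Ax)_j$ modulo each prime. Since $|(Ax)_j|\le nW$, the Chinese Remainder Theorem recovers $(Ax)_j$ by local arithmetic. ∎

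The case of a single all-ones row gives ternary circuits of size $\tilde O(\sqrt n)$ for PARITY.

## IV. Applications of Register Matrices to Neural Circuits

Applying Theorem 2 separately to each layer would be too expensive for a deep circuit, because every layer may read all the earlier ones. We instead use the halving scheme familiar from on-line multiplication [5].

**Theorem 3.** *Consider a threshold circuit with $n$ inputs, $s$ gates, depth $D$ and weight size $W$, and let $N=n+s+W$. The values of all its gates are computed by a ternary circuit of size $(s+\sqrt{sn})\Lambda$ and depth $O(D\kappa^3)$. In particular, one can achieve*

1. *size $(s+\sqrt{sn})\log^{O(1)}N$ and depth $O(D\log^3N)$;*
2. *size $O((s+\sqrt{sn})N^\epsilon)$ and depth $O(D/\epsilon^3)$, for every fixed $0<\epsilon<1$.*

*Proof.* The weights from the inputs to the gates form an $s\times n$ matrix. Theorem 2 computes the contribution of the inputs to every gate in size $(s+\sqrt{sn})\Lambda$.

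Group the gates into layers $1,\dots,D$ by their depth, and halve the interval $\{1,\dots,D\}$ recursively. Let $I$ be an interval of this recursion, with earlier half $I'$ and later half $I''$, and let $s_I$ be the number of gates in its layers. Once the gates of $I'$ have been simulated, we apply Theorem 2 to the matrix of weights from $I'$ to $I''$. This costs size $s_I\Lambda$. Each gate lies in at most $\lceil\log D\rceil+1$ intervals, so the total cost is $s\Lambda$.

Any two distinct layers are separated by exactly one interval. Therefore, the weighted sum at a gate is the sum of $O(\log N)$ of the computed numbers. We may assume that its bias is at most $N^2+1$ in absolute value, so local arithmetic evaluates the gate.

For a gate in layer $l$, each of these numbers comes from one use of Theorem 2 on the inputs or on layers before $l$. By induction, layer $l$ is available at depth $O(l\kappa^3)$. ∎

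A single gate with exponential weights has $O(n^2\log n)$ bits of weights. We can arrange them as a nearly square matrix.

**Theorem 4.** *Every linear threshold function of $n$ variables has a ternary circuit of size $\tilde O(n)$. For every fixed $\epsilon>0$, it also has one of size $O(n^{1+\epsilon})$ and constant depth.*

*Proof.* The weights and the bias may be taken to have $O(n\log n)$ bits [15]. Treat the bias as the weight of a constant input. The function is then $\mathbb 1\{S^+\ge S^-\}$, where $S^+$ and $S^-$ are linear forms in $n+1$ bits with nonnegative weights.

Let $Q$ be a power of two with $n<Q\le2n$, and expand the weights in base $Q$. Each form becomes $\sum_lQ^ly_l$, where $y=Ax$ for an $O(n)\times(n+1)$ matrix $A$ with entries in $\{0,\dots,Q-1\}$. Theorem 2, with $N=2n$, computes $y$ in size $n\Lambda$ and depth $O(\kappa^3)$. Since $0\le y_l<Q^2$, the identity

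$$
\sum_lQ^ly_l=\sum_lQ^l(y_l\bmod Q)+\sum_lQ^{l+1}\lfloor y_l/Q\rfloor
$$

writes each form as the sum of two integers whose bits are already available. Two additions and one comparison of $O(n\log n)$-bit integers remain. Carry-lookahead with a $b$-ary tree performs them in size $n\Lambda$ and depth $O(\kappa)$. ∎

For COMP, the logarithmic losses can be removed. The optimal circuit with polynomial weights compares a block of $\Theta(\log n)$ bits in one gate [16]. We show that a ternary gate can do the same, with the help of $o(n/\log n)$ gates shared by all the blocks. The large weights come from concurrent lines in an affine plane, as in the inversion formula for the finite Radon transform.

**Theorem 5.** *COMP has a ternary circuit of constant depth and size $(15+o(1))\,n/\log n$.*

*Proof.* Let $n$ be large and $q=\lfloor(\log n)/5\rfloor$. Choose a prime $p$ with $\sqrt{n/q}\le p\le\sqrt n$, so that $2^q\le p$. Pad $X$ and $Y$ with leading zeros to $p^2$ blocks of $q$ bits, and label the blocks by the points $P\in\mathbb F_p^2$. For $0\le i<q$, let $z_{P,i}=x_{P,i}-y_{P,i}$ be the difference of the bits in position $i$ of block $P$. The difference of the two blocks is

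$$
\Delta_P=\sum_{i<q}2^iz_{P,i}.
$$

Let $\ell(a,P)$ be the line of slope $a$ through $P$. For a line $\ell$, put $S_{i,\ell}=\sum_{P'\in\ell}z_{P',i}$. The $2^i$ lines $\ell(a,P)$ with $0\le a<2^i$ are distinct, and any two meet only at $P$. Let $J_i(P)$ be their union with $P$ removed. Summing along these lines counts $P$ exactly $2^i$ times and each point of $J_i(P)$ once. Hence

$$
\Delta_P=\sum_{i<q}\ \sum_{a<2^i}S_{i,\ell(a,P)}\ -\ \sum_{i<q}\ \sum_{P'\in J_i(P)}z_{P',i}. \tag{4}
$$

The second double sum is a ternary linear form in the input bits.

Fix a pair $(i,a)$ with $a<2^i$. The sums $S_{i,\ell}$ over the $p$ lines of slope $a$ are ternary forms of absolute value at most $p$, so they make up a vector of norm at most $p^{3/2}$. We compute this vector by Lemma 3 and store it in a register of its own, using Theorem 1 in dimension $\lceil p^{3/2}\rceil$. There are fewer than $2^q$ pairs $(i,a)$, so the total size is

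$$
2^qp^{3/2}\Lambda\le n^{19/20}\Lambda.
$$

Take $N=2n$ and $b=\Theta(n^\delta)$ for a sufficiently small constant $\delta>0$. Then this size is $o(n/\log n)$ and the depth is constant.

The first double sum in (4) uses exactly one coordinate of each register. Consequently, $\Delta_P$ is a ternary linear form in the input bits and the register bits. For each of the $\lceil n/q\rceil$ blocks that contain input bits, we add the ternary gates

$$
\alpha_P=\mathbb 1\{\Delta_P\ge1\},\qquad\beta_P=\mathbb 1\{-\Delta_P\ge1\}.
$$

We have $X<Y$ if and only if some block $P$ has $\beta_P=1$ while $\alpha_{P'}=0$ for every more significant block $P'$. One gate per block tests this condition, and a NOR of these gates outputs COMP. The last three layers contain $3\lceil n/q\rceil+1$ gates. ∎

## V. Lower Bounds on the Size of Ternary Circuits

We first show that the constant blow-up attained for EQUALITY and COMP cannot be attained in general, whatever the depth.

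**Theorem 6.** *Some threshold functions of $n$ variables need $\Omega(n)$ ternary gates. Moreover, for $n$ a power of two, there are depth-2 circuits with at most $3n$ inputs and weight size $n$ that have*

1. *size $O(n/\log n)$, while every equivalent ternary circuit has size $\Omega(n)$;*
2. *size $n+1$, while every equivalent ternary circuit has size $\Omega(n\sqrt{\log n})$.*

*Proof.* In a ternary circuit with $O(n)$ inputs and $t$ gates, each gate has $2^{O(n+t)}$ choices of weights and $O(n+t)$ inequivalent biases. Such circuits compute at most $2^{O(t(n+t))}$ functions. There are at least $2^{n(n-1)/2}$ threshold functions [15], which proves the first claim.

Now let $s\le n$ and $A\in\{0,\dots,n-1\}^{s\times n}$. For $x\in\{0,1\}^n$, $y\in\{0,1\}^s$ and an integer $0\le v<n$ given in binary, define

$$
f_A(x,y,v)=\bigvee_{j=1}^s\mathbb 1\{(Ax)_j-v+ny_j\ge n\}.
$$

This circuit has $s+1$ gates. When $x$ and $y$ are the $i$-th and $j$-th unit vectors, its output is $\mathbb 1\{A_{ji}\ge v\}$. The $n^{sn}$ functions $f_A$ are therefore distinct. If all of them have ternary circuits of size $t$, then $t(n+t)=\Omega(sn\log n)$. The choices $s=\lfloor n/\log n\rfloor$ and $s=n$ give the two statements. ∎

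The bound of [16] shows that Theorem 5 is optimal, and it has a short proof in terms of EQ matrices. In a circuit for COMP with $t$ gates and weight size $W$, let $A$ be the $t\times n$ matrix of weights on the bits of $X$. If $X<X'$ had the same image under $A$, every gate would agree on $(X,X')$ and $(X',X')$, although COMP does not. So $A$ is an EQ matrix, and $2^n\le(nW+1)^t$.

Finally, PARITY has circuits with $\lfloor\log n\rfloor+1$ gates and weight size at most $n$, by binary search on the number of ones. The next theorem therefore shows that the term $\sqrt{sn}$ in Theorem 3 is tight up to logarithmic factors for $s=\Theta(\log n)$. It rests on a result of Sauermann and Xu.

**Lemma 5 ([18, Theorem 1.1]).** *Let $\mathcal H$ be a collection of hyperplanes in $\mathbb R^n$. Suppose that for every $x\in\{0,1\}^n$ and every $i$, some hyperplane of $\mathcal H$ contains $x$ and has a normal vector with nonzero $i$-th coordinate. Then $|\mathcal H|\ge n/2$.*

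**Theorem 7.** *For $n\ge2$, every ternary circuit for PARITY has at least $\sqrt n/2$ gates.*

*Proof.* Suppose there are $t$ gates. Write gate $j$ as $\mathbb 1\{a_j^Tx+f_j\ge\theta_j\}$, where $f_j$ is the contribution of the earlier gates, so that $|f_j|\le t-1$.

Fix $x$ and $i$. Flipping $x_i$ changes the output, so there is a first gate $j$ whose value changes. The flip leaves $f_j$ unchanged. Hence the $i$-th entry of $a_j$ is $\pm1$, and $a_j^Tx+f_j\in\{\theta_j-1,\theta_j\}$. It follows that $x$ lies on one of the $2t$ hyperplanes $a_j^Tx=\theta_j+r$ with integer $-t\le r<t$. Over all $j$ with $a_j\neq0$, these hyperplanes satisfy the hypothesis of Lemma 5. Thus $2t^2\ge n/2$. ∎

## VI. Conclusion

Used as surjections, Sylvester-type matrices let many gates share the bits that carry large integers. For circuits with at least as many gates as inputs, this lowers the cost of passing from polynomial to ternary weights from a polynomial factor to a polylogarithmic one. For COMP, the cost is a constant factor.

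Several gaps remain. We have not determined the optimal power of the logarithm, or the optimal size when $s$ lies well between $\log n$ and $n$. The rows in Theorem 1 and the matrices in Lemma 4 are chosen at random, and explicit choices would make all the circuits explicit. Our simulations also add layers, so they do not address quantization at unchanged depth.

## References

[1] K. Amano and A. Maruoka, "On the complexity of depth-2 circuits with threshold gates," in *MFCS*, 2005.

[2] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[3] D. G. Cantor and W. H. Mills, "Determination of a subset from certain combinatorial properties," *Canad. J. Math.*, vol. 18, 1966.

[4] A. K. Chandra, L. Stockmeyer, and U. Vishkin, "Constant depth reducibility," *SIAM J. Comput.*, vol. 13, 1984.

[5] M. J. Fischer and L. J. Stockmeyer, "Fast on-line integer multiplication," *J. Comput. Syst. Sci.*, vol. 9, 1974.

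[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[7] M. Goldmann, J. Håstad, and A. Razborov, "Majority gates vs. general weighted threshold gates," *Comput. Complexity*, vol. 2, 1992.

[8] M. Goldmann and M. Karpinski, "Simulating threshold circuits by majority circuits," *SIAM J. Comput.*, vol. 27, 1998.

[9] I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro, and D. Soudry, "Provable tempered overfitting of minimal nets and typical nets," arXiv:2410.19092, 2024.

[10] W. Hesse, E. Allender, and D. A. M. Barrington, "Uniform constant-depth threshold circuits for division and iterated multiplication," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[11] T. Hofmeister, "A note on the simulation of exponential threshold weights," in *COCOON*, 1996.

[12] K. M. Kilic, J. Sima, and J. Bruck, "On algebraic constructions of neural networks with small weights," arXiv:2205.08032, 2022.

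[13] B. Lindström, "On a combinatorial problem in number theory," *Canad. Math. Bull.*, vol. 8, 1965.

[14] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[15] S. Muroga, *Threshold Logic and Its Applications*. Wiley, 1971.

[16] V. P. Roychowdhury, A. Orlitsky, and K.-Y. Siu, "Lower bounds on threshold and related circuits via communication complexity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[17] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[18] L. Sauermann and Z. Xu, "Nondegenerate hyperplane covers of the hypercube," arXiv:2507.00773, 2025.

## Appendix

**A Worked Example of Lemma 1:** Take $b=k=2$ and $z=(7,-3,2,5)$. The two steps are

$$
\begin{aligned}
T_1^{-1}z&=(\tfrac92,1,\tfrac52,-4), & z^{(1)}&=(4,1,2,-4), & u^{(0)}&=(1,0,0,0),\\
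T_2^{-1}z^{(1)}&=(\tfrac52,\tfrac32,-1,3), & z^{(2)}&=(2,1,-1,3), & u^{(1)}&=(1,0,0,0).
\end{aligned}
$$

The stored digits are at most $3$ in absolute value, and they reproduce $z$ exactly:

$$
F_2z^{(2)}+F_1u^{(1)}+u^{(0)}=(5,-3,1,5)+(1,0,1,0)+(1,0,0,0)=(7,-3,2,5).
$$
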